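# DIFFUSION NETWORKS, EXPLAINING AWAY, AND INDEPENDENT COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Marks and Movellan (2001) proved that linear restricted diffusion networks generate the same observable distributions as factor analysis, and suggested that nonlinear networks would give feedback versions of independent component analysis (ICA). We ask when the two nonlinear models coincide. Consider noisy ICA with any number of logistic, Laplace or similar sources. We prove that some restricted network, of any size and with any nonlinearities, generates its distribution if and only if the mixing columns are orthogonal in the noise metric. For linearly independent columns the result needs only regular tails. Conversely, a network with linear observable units and bounded hidden units is an ICA model if and only if its hidden units, with parallel ones merged, are independent. Some regularity is necessary: a network of two staircase units can exactly equal a mixture of three independent sources.

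## 1. INTRODUCTION

Marks and Movellan (2001) showed that a feedback model, the linear restricted diffusion network (RDN), is equivalent to a feedforward model, factor analysis. They rotate the Gaussian factors until these are independent given the observations, so that no "explaining away" remains. Their paper ends by proposing nonlinear RDNs as a route to ICA.

Non-Gaussian sources cannot be rotated, but this does not settle whether the equivalence extends. A network only has to reproduce the observable distribution. It may use many more hidden units than there are sources, with nonlinearities designed for the purpose. Section 6 shows that different hidden variables sometimes do succeed.

An RDN is a product of experts (PoE) in the sense of Hinton (2002). Teh, Welling, Osindero and Hinton (2003) observed that PoEs and ICA agree in the square noiseless case and are different constructions in the overcomplete case. Elad, Milanfar and Rubinstein (2007) compared the corresponding MAP estimators. Karakida, Okada and Amari (2016) found ICA solutions among the stable points of learning in Gaussian–Bernoulli machines. It is known that orthogonal columns remove explaining away (see Bengio, 2013), and Zach, Kobler, Chambolle and Pock (2023) used orthogonal filters to build PoEs that keep their form under added noise. We know of no earlier proof that orthogonality is necessary for the observable distributions to agree.

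Our main result is this necessity, in both directions (Theorems 2 and 3). Each theorem holds at any single noise level, places conditions on one model only, and leaves the competing model arbitrary.

## 2. NONLINEAR DIFFUSION NETWORKS

Replacing the linear leakage term of a diffusion network by a nonlinear one gives

$$dX_i=\Big[\sum_j w_{ij}X_j-U_i'(X_i)\Big]dt+\sqrt2\,dB_i .$$

Suppose that symmetric connections run only between the observable units $O\in\mathbb R^n$ and the hidden units $H$. The equilibrium distribution then has the form

$$p(do,dh)\propto \exp\Big(o^Twh-\sum_iU_i(o_i)\Big)\,do\,\prod_j\beta_j(dh_j).\tag{1}$$

We call any probability distribution (1) an RDN, where the $U_i$ are continuous, the columns $w_j$ are nonzero, and the $\beta_j$ are arbitrary measures. This includes binary hidden units and units with sigmoidal outputs. Put

$$K_j(s)=\log\int e^{sh}\beta_j(dh).$$

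This convex function is finite almost everywhere, hence finite and smooth everywhere. Its derivative, the mean response to net input $s$, is the unit's *activation function*.

A *ridge sum* is a finite sum $\sum_j k_j(e_j\cdot x)$ with continuous $k_j$. Every polynomial is a ridge sum, and so is the restriction of a ridge sum to a subspace. By a *PoE* we mean a positive density whose logarithm is a ridge sum, each term being one expert. The observable density of an RDN is a PoE with one expert per unit.

Throughout, "quadratic" means a polynomial of degree at most two. A continuous function $K$ is *tame* if, outside a bounded interval, it equals a $C^2$ function $\bar K$ whose second derivative has finite limits $\sigma^\pm$ at $\pm\infty$. We write

$$g=\bar K',\qquad \sigma=\max(0,\sigma^+,\sigma^-),$$

and take $\bar K=K$ when $K$ is $C^2$. Thus a hidden unit is tame when its activation function has limiting slopes. Units with bounded states are tame with $\sigma^\pm=0$, since $K''(s)$ is the variance of a law that concentrates at an endpoint as $s\to\pm\infty$. Rectified (truncated Gaussian) units are also tame.

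### 2.1. Linear observable units

Suppose the $U_i$ are quadratic. Merge hidden units with parallel weight vectors into one unit, and then integrate out the units whose $K_j$ is quadratic. This gives the *reduced form*

$$p(o)\propto\exp\Big(\theta\cdot o-\tfrac12o^TDo+\sum_{k=1}^mK_k(w_k\cdot o)\Big),\tag{2}$$

with pairwise nonparallel $w_k$ and nonquadratic $K_k$. Since the $K_k$ are convex, integrability forces $D>0$.

## 3. INDEPENDENT COMPONENT ANALYSIS

An ICA model has the form

$$O=cS+Z,\tag{3}$$

where the sources $S_1,\dots,S_m$ are independent, and $Z$ is an independent Gaussian vector with covariance $\Psi$. The number of sources may exceed $n$. We merge sources with parallel columns and move Gaussian sources into $Z$. Thus the columns $c_k$ are nonzero and pairwise nonparallel, the sources are non-Gaussian, and $\Psi$ need not be diagonal.

The model is *noisy* if $\Psi>0$. In that case the sources are independent given $O$ exactly when $c^T\Psi^{-1}c$ is diagonal. We use two classes of sources.

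A source is *tame* if, for each $\delta>0$, adding independent $N(0,\delta)$ noise gives a tame log density. Examples are all bounded sources, all finite mixtures of Gaussians, and the logistic, Laplace, Student and exponential laws.

A source is *sparse* if:

- its characteristic function $\varphi$ is positive, and $\log\varphi$ is tame with $\sigma^\pm=0$;
- it has a density that is at least $e^{-o(s^2)}$ as $|s|\to\infty$.

Examples are the logistic, Laplace, Cauchy and hyperbolic secant laws. Up to scale, their characteristic functions are $\omega/\sinh\omega$, $1/(1+\omega^2)$, $e^{-|\omega|}$ and $\operatorname{sech}\omega$.

## 4. SMOOTHED PRODUCTS OF EXPERTS

Both comparisons reduce to asking when

$$\Lambda(z)=\log \mathrm E\exp\sum_{k=1}^mK_k\big(w_k\cdot(z+\xi)\big),\qquad \xi\sim N(0,I),\tag{4}$$

is a ridge sum. In this section $m\ge2$, the $w_k$ are nonzero and pairwise nonparallel, the $K_k$ are tame and nonquadratic, and

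$$\sum_k\sigma_kw_kw_k^T<I.\tag{5}$$

The $K_k$ need not be convex.

The idea is that an expert is constant along hyperplanes, so it can be identified at infinity, where most units become linear. We isolate experts by the differencing argument of the Darmois–Skitovich theorem (Kagan, Linnik & Rao, 1973; Pinkus, 2015).

**Lemma 1 :** Let $e_1,\dots,e_N$ be pairwise nonparallel, and let $l\ge\max(N,3)$. There are homogeneous constant-coefficient operators $\mathcal D_j$ of order $l$ with

$$\mathcal D_j[k(e_i\cdot z)]=\delta_{ij}k^{(l)}(e_j\cdot z).$$

If a smooth function $\Phi$ is a ridge sum in these directions, then its terms are smooth and

$$\nabla^l\Phi=\sum_j(\mathcal D_j\Phi)\,e_j^{\otimes l},\qquad (v\cdot\nabla)\mathcal D_j\Phi=0\quad\text{for }v\perp e_j.\tag{6}$$

Conversely, every smooth solution of (6) is a ridge sum.

**Proof :** Fix $j$. For $i\ne j$ choose $v_i\perp e_i$ with $v_i\cdot e_j=1$, and choose $u$ with $u\cdot e_j=1$. Take $\mathcal D_j=(u\cdot\nabla)^{l-N+1}\prod_{i\neq j}(v_i\cdot\nabla)$.

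Differencing $\Phi$ with steps $s_iv_i$ removes every term except $k_j$. So the iterated difference of $k_j$ is smooth in its argument and in the $s_i$. Averaging over the $s_i$ against smooth bumps makes every term of this difference smooth, except possibly the unshifted term $\pm k_j$. Hence $k_j$ is smooth too, and (6) follows.

Conversely, (6) gives $\mathcal D_j\Phi=\kappa_j(e_j\cdot z)$. Subtracting $l$-fold antiderivatives of the $\kappa_j$ from $\Phi$ leaves a polynomial. $\square$

We may always add finitely many directions to the list, with zero terms. For a listed direction $e$ we write $\mathcal D_e\Phi(z)=\kappa_e(e\cdot z)$.

To describe $\Lambda$ at infinity, define for $t\in[-\infty,\infty]^m$

$$r_k(t_k,s)=K_k(t_k+s)-K_k(t_k)-g_k(t_k)s,\qquad r_k(\pm\infty,s)=\tfrac12\sigma_k^\pm s^2,$$

$$\Lambda_t(\zeta)=\log \mathrm E\exp\sum_kr_k\big(t_k,w_k\cdot(\zeta+\xi)\big).$$

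Also put

$$z(x)=x-\sum_kg_k(w_k\cdot x)w_k .$$

For $\tau>0$ with $\tau\sigma_k<1$, let $K_k^\tau$ be the logarithm of the convolution of $e^{K_k}$ with $N(0,\tau)$.

**Lemma 2 :**

(a) The map $x\mapsto z(x)$ is onto. For $t=w^Tx$, the difference $\Lambda(z(x)+\zeta)-\Lambda_t(\zeta)$ is affine in $\zeta$.

(b) $\Lambda_t$ and all its $\zeta$-derivatives are continuous in $t\in[-\infty,\infty]^m$, locally uniformly in $\zeta$.

(c) Let $A=I-\sum_{i:\,t_i=\pm\infty}\sigma_i^\pm w_iw_i^T$ and $\eta\sim N(A^{-1}\zeta,A^{-1})$. Then

$$\Lambda_t(\zeta)=\text{quadratic}+\log \mathrm E\exp\sum_{k:\,t_k\text{ finite}}r_k(t_k,w_k\cdot\eta).\tag{7}$$

In particular $\Lambda_t$ is quadratic at a *corner*, where all $t_i$ are infinite. If only $t_k$ is finite, then with $e=A^{-1}w_k$ and $\tau=e\cdot w_k$,

$$\Lambda_t(\zeta)=\text{quadratic}+K_k^\tau\big(e\cdot\zeta+t_k-\tau g_k(t_k)\big).\tag{8}$$

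(d) For $l\ge3$, the function $(K_k^\tau)^{(l)}$ vanishes at $\pm\infty$ but not identically. Hence its translates are all distinct.

**Proof :** (a) By (5), the function $|x|^2/2-z\cdot x-\sum_k\bar K_k(w_k\cdot x)$ attains a minimum, and a minimizer satisfies $z(x)=z$. With $a=x-z(x)$, shifting the Gaussian variable gives

$$\Lambda(z(x)+\zeta)=\sum_kK_k(t_k)-\tfrac12|a|^2+a\cdot\zeta+\Lambda_t(\zeta).$$

(b) Each $r_k$ is continuous in $t_k\in[-\infty,\infty]$. For every $\varepsilon>0$, uniformly in $t_k$,

$$r_k(t_k,s)\le\tfrac12(\sigma_k+\varepsilon)s^2+C_\varepsilon(1+|s|).$$

Put the derivatives on the Gaussian kernel and apply dominated convergence, using (5).

(c) Completing the square gives (7). Condition (5) gives $\tau\sigma_k<1$, and a shift as in (a) gives (8).

(d) The decay follows from (a)–(c), whose proofs also apply to one unit in one dimension. If the derivative vanished identically, $K_k^\tau$ would be a polynomial whose third derivative tends to zero, hence quadratic. Then $\exp(K_k(u)-u^2/2\tau)$ would have the Laplace transform of a Gaussian, and $K_k$ would be quadratic. $\square$

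The next lemma handles what cannot be seen at infinity. Its proof uses the transform of Carleman (1944).

**Lemma 3 :** Let $(Y_1,Y_2)\sim N(0,C)$ with $C>0$ and $C_{12}\ne0$. Let $F_1,F_2$ be continuous and $O(e^{\varepsilon|s|})$ for every $\varepsilon>0$. If $F_1(u_1+Y_1)$ and $F_2(u_2+Y_2)$ are uncorrelated for all $u_1,u_2$, then $F_1$ or $F_2$ is constant.

**Proof :** Suppose $F_2$ is not constant. Then $G_2(u)=\mathrm EF_2(u+Y_2)$ extends to a nonconstant entire function that grows subexponentially in horizontal strips. It has no nonzero imaginary period. Otherwise it would be a Laurent series in $e^{\alpha u}$ with $\alpha$ real, and the growth bound would make all nonconstant coefficients vanish.

Let $\gamma$ be the density of $Y_1$. For real $u$ put

$$k_u(s)=\gamma(s)\big(\mathrm E[F_2(u+Y_2)\mid Y_1=s]-G_2(u)\big).$$

This function has Gaussian decay. By hypothesis $\int F_1(y)k_u(y-x)\,dy=0$ for all $x$. Also

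$$\tilde k_u(\lambda):=\int e^{\lambda s}k_u(s)\,ds=e^{C_{11}\lambda^2/2}\big(G_2(u+C_{12}\lambda)-G_2(u)\big).$$

So for each imaginary $\lambda\neq0$, some $\tilde k_u(\lambda)$ is nonzero. Moreover some $\tilde k_u$ has a simple zero at $0$.

Define

$$T(\lambda)=\int_0^\infty F_1(y)e^{-\lambda y}dy\quad(\operatorname{Re}\lambda>0),\qquad T(\lambda)=-\int_{-\infty}^0F_1(y)e^{-\lambda y}dy\quad(\operatorname{Re}\lambda<0).$$

The function

$$j_u(x)=\int_0^\infty F_1(y)k_u(y-x)\,dy=-\int_{-\infty}^0F_1(y)k_u(y-x)\,dy$$

has Gaussian decay at $-\infty$ by the first expression and at $+\infty$ by the second. Thus $\int j_u(x)e^{-\lambda x}dx$ is entire of finite order. By Fubini's theorem it equals $T\tilde k_u$ off the imaginary axis.

It follows that $T$ continues across that axis, with at most a simple pole at $0$, of residue $\varrho$ say. The function $T-\varrho/\lambda$ is entire. It has finite order, being a quotient of entire functions of finite order. It is bounded for $|\operatorname{Re}\lambda|\ge1$, hence everywhere by the Phragmén–Lindelöf principle. It tends to zero along the real axis, so it vanishes. Uniqueness of Laplace transforms gives $F_1\equiv\varrho$. $\square$

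**Lemma 4 :** If $n=m=2$ and $\Lambda$ is a ridge sum, then $w_1\cdot w_2=0$.

**Proof :** Suppose $w_1\cdot w_2\ne0$. We first show that the two tails of each unit must match. Put

$$e=(I-\sigma_2^+w_2w_2^T)^{-1}w_1,\qquad \tau=e\cdot w_1,\qquad \rho=e\cdot w_2=\frac{w_1\cdot w_2}{1-\sigma_2^+|w_2|^2}\neq0.$$

Let $h(s)=s-\tau g_1(s)$ and $b(s)=g_2(s)-\sigma_2^+s$. The function $h$ is onto because $\tau\sigma_1<1$. Since $e=w_1+\sigma_2^+\rho w_2$, we have $e\cdot z(x)=h(t_1)-\rho b(t_2)$. Lemma 2(a) therefore gives, for all $t\in\mathbb R^2$,

$$\kappa_e\big(h(t_1)-\rho b(t_2)+e\cdot\zeta\big)=\mathcal D_e\Lambda_t(\zeta).\tag{9}$$

Letting $t_2\to+\infty$ and using (8) and Lemma 2(d), we see that $\kappa_e(s_0)\ne0$ for some $s_0$.

For each $t_2$ choose $t_1$ with $h(t_1)-\rho b(t_2)=s_0$. These $t_1$ stay bounded as $t_2\to\pm\infty$. Otherwise $t$ would approach a corner along a subsequence, and (9) would give $\kappa_e(s_0)=0$. Hence $b$ is bounded, and in particular $\sigma_2^-=\sigma_2^+$.

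Now fix $t_1$, and let $b_*$ be any limit point of $b$ at either infinity. Equations (8) and (9) give $\kappa_e(s-\rho b_*)=(K_1^\tau)^{(l)}(s)$ for all $s$. By Lemma 2(d) there is only one such $b_*$.

The same argument applies with the units exchanged. So for $k=1,2$,

$$K_k(s)=\tfrac12\sigma_k^+s^2+b_ks+\log F_k(s),\qquad (\log F_k)'(s)\to0\text{ as }|s|\to\infty .$$

Thus $F_k(s+y)/F_k(s)$ is at most $C_\varepsilon e^{\varepsilon|y|}$, and tends to $1$ as $|s|\to\infty$.

Completing the square in (4) gives $\Lambda(z)=\text{quadratic}+\log G(u)$, where $u$ is an invertible affine function of $z$ and

$$G(u)=\mathrm E\,F_1(u_1+Y_1)F_2(u_2+Y_2).$$

Here $Y$ is centered Gaussian with inverse covariance $(w^Tw)^{-1}-\operatorname{diag}(\sigma_1^+,\sigma_2^+)$, so its components are correlated. Put $G_k(s)=\mathrm EF_k(s+Y_k)$. Dominated convergence gives, with all $\zeta$-derivatives,

$$\frac{G(u+\zeta)}{F_2(u_2)}\to G_1(u_1+\zeta_1)\quad\text{as }|u_2|\to\infty,\tag{10}$$

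$$\frac{G(u+\zeta)}{F_1(u_1)F_2(u_2)}\to1\quad\text{as }|u_1|,|u_2|\to\infty.\tag{11}$$

The function $\log G$ is a ridge sum. On a line not parallel to an axis both coordinates diverge. So (11) shows that every term whose direction is not an axis has zero $l$-th derivative. Consequently $\partial_1\partial_2\log G$ is a polynomial, and by (11) it is zero.

Hence $G$ is a product of functions of $u_1$ and $u_2$. By (10) and its counterpart for $u_1$, it is a multiple of $G_1G_2$. The multiple is $1$, by (11) and the fact that $G_k/F_k\to1$. Lemma 3 now makes some $F_k$ constant, so that $K_k$ is quadratic. This is a contradiction. $\square$

When all limiting slopes vanish, we can identify the experts for any arrangement of the weights.

**Lemma 5 :** Suppose that, for every $k$, $\sigma_k^\pm=0$ and $g_k(s)+g_k(-s)\to0$ as $s\to\infty$. Let $\tau_k=|w_k|^2$. If $\Lambda$ is a ridge sum, then

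$$\Delta(z)=\Lambda(z)-\sum_kK_k^{\tau_k}(w_k\cdot z)$$

is affine.

**Proof :** We have $g_k(s)=o(|s|)$. So if $z(x)=z_0+Rv$, then $x=Rv+o(R)$ as $R\to\infty$, and $t_i=w_i\cdot x$ diverges whenever $w_i\cdot v\ne0$.

Suppose $e$ is parallel to no $w_k$. Choose $v\perp e$ with all $w_i\cdot v\ne0$. Along $z_0+Rv$ the point $t$ tends to a corner, so $\kappa_e(e\cdot z_0)=0$. Thus $\kappa_e\equiv0$.

Now let $e=w_k$ and $\psi=(K_k^{\tau_k})^{(l)}$. Choose $v\perp w_k$ with $w_i\cdot v\ne0$ for $i\neq k$. Taking $x=Rv$ in Lemma 2 gives, as $R\to\pm\infty$,

$$\kappa_e(s-b(R))\to\psi(s),\qquad b(R)=\sum_{i\ne k}(w_k\cdot w_i)\,g_i(Rw_i\cdot v).\tag{12}$$

Hence $\kappa_e(e\cdot z_0)\ne0$ for some $z_0$. Along $z_0+Rv$ the coordinate $t_k$ stays bounded, since $t$ cannot approach a corner. Passing to a convergent subsequence and using (8), we get $\kappa_e=\psi(\cdot+b_*)$ for some $b_*$.

By (12) and Lemma 2(d), $b(R)\to b_*$ as $R\to\pm\infty$. Since $b(R)+b(-R)\to0$, we have $b_*=0$.

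Equation (6) now shows that $\Delta$ is a polynomial. In the present case $\Lambda_t=0$ at every corner, and likewise $(K_k^{\tau_k})''\to0$. So the Hessian of $\Delta$ tends to zero along almost every ray, and $\Delta$ is affine. $\square$

**Theorem 1 :** Suppose $\Lambda$ is a ridge sum and that either

(a) every set of at most three $w_k$ is linearly independent, or

(b) every $K_k$ is $C^2$ and convex, with bounded derivative.

Then the $w_k$ are pairwise orthogonal.

**Proof :** (a) We show that $w_1$ is orthogonal to the other vectors. The sets $w_k^\perp\cap w_1^\perp$, $k\ge2$, are distinct hyperplanes of $w_1^\perp$, and they cut it into chambers. To a chamber on which $w_k\cdot v$ has sign $\epsilon_k$, assign the vector

$$e_\epsilon=\Big(I-\sum_{k\ge2}\sigma_k^{\epsilon_k}w_kw_k^T\Big)^{-1}w_1.\tag{13}$$

Let two chambers share a wall, say in $w_2^\perp$, and take $v$ in the relative interior of the wall. For $x=Rv$ we have $t_1=t_2=0$, while all other coordinates diverge. The limit $\Lambda_t$ satisfies (6) by Lemma 2(a,b), so it is a ridge sum.

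Let $A=I-\sum_{k\ge3}\sigma_k^{\epsilon_k}w_kw_k^T$. By (7), after subtracting a quadratic, this limit has the form (4) in the variable $A^{-1/2}\zeta$. It has two units, whose weights $A^{-1/2}w_1$ and $A^{-1/2}w_2$ satisfy (5). Restrict it to the plane they span. Lemma 4 gives $w_2^TA^{-1}w_1=0$.

Therefore both chambers are assigned the vector $A^{-1}w_1$, and this vector is orthogonal to $w_2$. Any two chambers are joined through walls, and each hyperplane contains a wall. So all chambers are assigned one vector $e$, orthogonal to every $w_k$ with $k\ge2$. Equation (13) then gives $e=w_1$.

(b) Adding linear functions to the $K_k$ only translates $\Lambda$ and adds an affine function. We may therefore assume $g_k(\pm\infty)=\pm\lambda_k$, with $\lambda_k>0$. By Lemma 5, $\Delta$ is affine. Put

$$P(s)=\sum_{i<k}(w_i\cdot w_k)s_is_k .$$

Let $Y$ be Gaussian with mean $w^Tz$ and covariance $\alpha w^Tw+(1-\alpha)\operatorname{diag}(\tau_k)$. Write $\langle\cdot\rangle_{\alpha,z}$ for expectation under the law of $Y$ reweighted by $\exp\sum_kK_k(Y_k)$ and normalized. Differentiating $\log \mathrm E\exp\sum_kK_k(Y_k)$ in $\alpha$, by Gaussian integration by parts, gives

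$$\Delta(z)=\int_0^1\big\langle P(g_1(Y_1),\dots,g_m(Y_m))\big\rangle_{\alpha,z}\,d\alpha.\tag{14}$$

So $\Delta$ is bounded, hence constant.

The polynomial $P$ is affine in each variable. Its maximum over the box $\prod_k[-\lambda_k,\lambda_k]$ is therefore attained at a vertex $s^*$. At vertices,

$$2P(s)=\Big|\sum_ks_kw_k\Big|^2-\sum_k\tau_k\lambda_k^2.$$

Put $v=\sum_ks_k^*w_k$. Changing one sign cannot increase $|v|$, so $s_k^*\,w_k\cdot v\ge\lambda_k^2\tau_k>0$.

Let $z=Rv$ with $R\to\infty$. The $K_k$ are Lipschitz, so the normalized weight is at most $Ce^{C|Y-\mathrm EY|}$, uniformly in $\alpha$ and $R$. Hence $g_k(Y_k)\to s_k^*$ in the reweighted probability, and $\Delta\equiv P(s^*)$.

Thus the average in (14) equals the maximum of $P$. For $\alpha<1$ the vector $Y$ has full support, so $P$ is constant on the range of $(g_1,\dots,g_m)$. That range contains an open box. All coefficients of $P$ therefore vanish. $\square$

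## 5. ICA AND DIFFUSION NETS

We first determine which feedback models are feedforward. In both theorems of this section the matrix condition is automatic when $m\le1$, so we take $m\ge2$ when proving its necessity.

**Theorem 2 :** Consider an RDN with linear observable units, in the reduced form (2). Suppose that either

(a) its $m$ hidden units have bounded states, or

(b) they are tame, $\sum_k\sigma_kw_kw_k^T<D$, and every set of at most three $w_k$ is linearly independent.

Then the following are equivalent:

1. The observable distribution is that of some ICA model, with any number and kind of sources.
2. The matrix $w^TD^{-1}w$ is diagonal.
3. The $m$ hidden units are independent.

**Proof :** [1 ⇒ 2] : By (2),

$$\log \mathrm Ee^{z\cdot O}=\text{quadratic}+\Lambda\big(D^{-1/2}(z+\theta)\big)<\infty,$$

where $\Lambda$ has weights $D^{-1/2}w_k$. Under (3) the same function is a quadratic plus $\sum_k\log \mathrm Ee^{(c_k\cdot z)S_k}$. Each term is finite, hence continuous. So $\Lambda$ is a ridge sum, and Theorem 1 applies.

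[2 ⇒ 3] : The hidden marginal is proportional to

$$\exp\big(\tfrac12(\theta+wh)^TD^{-1}(\theta+wh)\big)\prod_k\beta_k(dh_k),$$

which factorizes.

[3 ⇒ 1] : We have $O=D^{-1}(\theta+wH)+Z$, with $Z\sim N(0,D^{-1})$ independent of $H$. $\square$

Case (a) includes every Gaussian–Bernoulli restricted Boltzmann machine. For the opposite comparison, one more lemma lets us treat limits of networks as well.

**Lemma 6 :** Let $f$ be the density of a noisy ICA model. If $f$ is a limit in total variation of PoEs with at most $N$ experts, then $f$ is a PoE.

**Proof :** Let $f_r\to f$ be such a sequence. Then $\log f_r\to\log f$ in measure on bounded sets. Along a subsequence the unit directions of the experts converge, $e_j^r\to e_j$. Given $v_j\perp e_j$, choose $v_j^r\perp e_j^r$ converging to $v_j$. The iterated difference of $\log f_r$ with steps $v_j^r$ vanishes. Passing to the limit and then shrinking the steps gives

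$$(v_1\cdot\nabla)\cdots(v_N\cdot\nabla)\log f=0\qquad\text{whenever }v_j\perp e_j.\tag{15}$$

As a Gaussian convolution, $f$ is entire of order at most two. So (15) holds on $\mathbb C^n$ away from the zeros of $f$. Take a regular point of the zero set, with local equation $q=0$ and $\nabla q\ne0$. The pole of order $N$ in (15) must vanish, so $\prod_j(v_j\cdot\nabla q)=0$ there for all choices of the $v_j$. Hence $\nabla q$ is a multiple of some $e_j$. The normal direction is thus locally constant, and each component of the zero set is a hyperplane $e_j\cdot z=\zeta$.

Discard repeated directions. For each $j$ the offsets $\zeta$, counted with multiplicity, are among the zeros of $s\mapsto f(se_j)$. They are nonreal and come in conjugate pairs. Their canonical product $\Pi_j$ therefore has order at most two and is positive on $\mathbb R$.

The quotient $f/\prod_j\Pi_j(e_j\cdot z)$ is entire and has no zeros. By Hadamard's theorem its logarithm is quadratic on each complex line through the origin, hence quadratic. So $\log f$ is a ridge sum. $\square$

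We can now prove the main result.

**Theorem 3 :** Let $f$ be the density of a noisy ICA model (3). Suppose that either

(a) the sources are tame and the columns of $c$ are linearly independent, or

(b) the sources are sparse, with no restriction on their number or on $c$.

Then the following are equivalent:

1. $f$ is the observable density of some RDN.
2. $f$ is a limit in total variation of PoEs with a bounded number of experts.
3. $f$ is a PoE.
4. The matrix $c^T\Psi^{-1}c$ is diagonal.

**Proof :** Translations preserve all four statements, so we take $Z$ centered. Section 2 gives 1 ⇒ 2, and Lemma 6 gives 2 ⇒ 3.

[4 ⇒ 1] : The joint law of $(O,S)$ is proportional to

$$\exp\big(-\tfrac12o^T\Psi^{-1}o+o^T\Psi^{-1}cs\big)\,do\,\prod_k\beta_k(ds_k),$$

where $\beta_k$ is the law of $S_k$ multiplied by $\exp(-\frac12c_k^T\Psi^{-1}c_ks_k^2)$. Write $\Psi^{-1}=d-w'w'^T$ with $d$ diagonal. As in Marks and Movellan (2001), the term $w'w'^T$ is supplied by linear hidden units.

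[3 ⇒ 4], case (a) : Choose $\delta>0$ with $\Gamma=\Psi-\delta cc^T>0$. Let $K_k$ be the log density of $S_k$ plus independent $N(0,\delta)$ noise. It is tame and nonquadratic. It is bounded above, so $\sigma_k=0$ and (5) holds.

The model is a mixture of these smoothed sources with noise covariance $\Gamma$. Put $B=c^T\Gamma^{-1}c>0$. Then

$$f(cB^{-1/2}z)\propto\int\exp\Big(-\tfrac12|z-B^{1/2}y|^2+\sum_kK_k(y_k)\Big)dy\propto e^{\Lambda(z)},$$

where the $w_k$ are the columns of $B^{-1/2}$. By Theorem 1(a), $B^{-1}$ is diagonal. Hence so is $c^T\Psi^{-1}c=(B^{-1}+\delta I)^{-1}$.

[3 ⇒ 4], case (b) : Change coordinates and rescale the sources so that $\Psi=I$ and $|c_k|=1$. Let $K_k=\log\varphi_k$ and $w_k=c_k$. Let $f_k$ be the density of $S_k$ plus independent $N(0,1)$ noise. Fourier inversion gives, for real $z$ and $s$,

$$f(iz)\propto e^{|z|^2/2+\Lambda(z)},\qquad f_k(is)\propto e^{s^2/2+K_k^1(s)}.\tag{16}$$

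The function $\log f$ satisfies (6) on $\mathbb R^n$. Its derivatives are meromorphic on $\mathbb C^n$, so those equations hold wherever $f\ne0$. Each equation is homogeneous of order at least three. By (16), $\Lambda$ satisfies them too, and is therefore a ridge sum.

The $K_k$ are even, so Lemma 5 applies. The function $\Delta$ is even and affine, hence constant. Continuing this identity analytically through (16) gives

$$f(x)=C\exp\Big(\tfrac12\sum_k(c_k\cdot x)^2-\tfrac12|x|^2\Big)\prod_kf_k(c_k\cdot x)$$

with $C>0$. Sparsity gives $f_k(s)\ge e^{-o(s^2)}$. Therefore

$$\log f(Rc_j)\ge\tfrac12R^2\sum_{k\ne j}(c_k\cdot c_j)^2-o(R^2).$$

Since $f$ is bounded, $c_k\cdot c_j=0$ for all $k\ne j$. $\square$

In particular, a noisy overcomplete model with sparse sources is never a PoE, because more than $n$ nonzero vectors cannot be orthogonal.

## 6. EXCEPTIONS

Three examples show that the orthogonality criterion fails without hypotheses. In the first two, $Z\sim N(0,I)$, $w_1=(1,1)^T$ and $w_2=(1,0)^T$.

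*A staircase unit can absorb explaining away.* Let $S_1$ be uniform on $\{0,1\}$, and let $\Pr(S_2=s)\propto e^{-s^2/2}$ on $\mathbb Z$. Put

$$O=(w_1+w_2)S_1+w_2S_2+Z.$$

The variables $H_1=S_1$ and $H_2=S_1+S_2$ range over $\{0,1\}\times\mathbb Z$, and

$$p(o,h)\propto\exp\big(-\tfrac12|o|^2+o^Twh-\tfrac32h_1^2-h_2^2\big).$$

This is an RDN, although neither the mixing columns nor the weights are orthogonal. Here $K_2(s)-s^2/4$ is periodic and nonconstant, so the activation function has no limiting slope. Tameness therefore cannot be dropped from Theorem 2(b) or Theorem 3(a).

*Two hidden units can represent three sources.* Let $q=e^{-1}$ and $(q)_k=\prod_{j=1}^k(1-q^j)$. The pentagon identity of the quantum dilogarithm (see Zagier, 2007) states that

$$\sum_{k=0}^{\min(a,b)}\frac{q^{(a-k)(b-k)}}{(q)_k(q)_{a-k}(q)_{b-k}}=\frac1{(q)_a(q)_b}.$$

On the nonnegative integers, give $S_1$ and $S_2$ probabilities proportional to $2^{-k}q^{k^2/2}/(q)_k$. Give $S_3$ probabilities proportional to $4^{-k}/(q)_k$. For $H=(S_1+S_3,\,S_2+S_3)$, the identity yields

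$$\Pr(H=(a,b))\propto e^{ab}\cdot\frac{2^{-a}q^{a^2/2}}{(q)_a}\cdot\frac{2^{-b}q^{b^2/2}}{(q)_b}.$$

Since $w_1\cdot w_2=1$, the factor $e^{ab}$ cancels the hidden-hidden term in $e^{-|o-wh|^2/2}$. So the noisy overcomplete model

$$O=w_1S_1+w_2S_2+(w_1+w_2)S_3+Z$$

is exactly an RDN with two hidden units.

*Noise is needed in Theorem 3(b).* Let three sources have density $\pi^{-1}\operatorname{sech}s$, and put $O=(S_1-S_3,\,S_2-S_3)$. Shifting the contour by $i\pi$ and summing residues gives

$$\int\operatorname{sech}(o_1+s)\operatorname{sech}(o_2+s)\operatorname{sech}s\,ds=\frac\pi2\operatorname{sech}\frac{o_1}2\operatorname{sech}\frac{o_2}2\operatorname{sech}\frac{o_1-o_2}2 .$$

This is a relation of star–triangle type (Baxter, 1982). The noiseless overcomplete model is thus a product of three experts. By Theorem 3, adding any nondegenerate Gaussian noise gives a density that no finite product represents.

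## 7. DISCUSSION

We showed that, for the usual source distributions, feedback and feedforward models agree only when the non-Gaussian sources already have no explaining away. Otherwise no finite restricted network is exact, and the number of hidden units must diverge as the error tends to zero, whatever nonlinearities are used.

Marks and Movellan also proved that requiring independent hidden units costs a linear network nothing. Theorem 2 shows that this fails for bounded units. A network with linear observable units and independent hidden units is an ICA model, so it cannot reproduce a bounded network with nonorthogonal reduced weights.

The classification is not complete. Theorem 2 leaves open unbounded hidden units when three weight vectors lie in a plane, and Theorem 3 covers overcomplete models only for sparse sources. We have not obtained a rate of approximation. Nor have we listed all the exceptions that occur without tameness, which Section 6 suggests are tied to the identities of exactly solvable lattice models.
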